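# Globally Optimal Localization from Range Measurements in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares (LS) problem of locating an object in $\mathbb R^n$ from $m$ range measurements, whose solution is the maximum likelihood estimate under Gaussian noise. The problem is nonsmooth and nonconvex, and it is usually replaced by a surrogate. We determine its computational complexity. In every fixed dimension, and for arbitrary data, it can be solved globally in time linear in $m$ up to factors polynomial in $\log m$ and the number of digits. Under Gaussian noise, the LS estimate itself is obtained to any precision within the same type of bound, with high probability. When the ranges dominate the noise, a simple algorithm built from generalized trust region subproblems needs only logarithmically many passes over the data, however ill-conditioned the sensor deployment is. When the dimension is part of the input, the problem is strongly NP-hard and has no fully polynomial-time approximation scheme unless P = NP, but it does have a polynomial-time approximation scheme.

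## I. Introduction

### A. Background

Range measurements, usually derived from times of arrival (TOA), underlie acoustic, cellular and ultra-wideband positioning. Each measurement places the object near a sphere around a sensor. The natural estimate minimizes the sum of squared distances to these spheres, and under Gaussian noise it is the maximum likelihood (ML) estimate. This LS estimator is the benchmark for other methods, yet it is generally regarded as too hard to compute with a guarantee. This paper asks how hard it is.

### B. Related Works

Iterative methods for the LS problem converge to stationary points [3], [4]. Pun and So [5] proved strong convexity near the global minimizer when the noise is below a threshold that depends on the sensor geometry. Semidefinite relaxations [2], [6] need not be tight. Branch and bound has been used for time-delay localization [10].

A second approach changes the objective. The squared-range (S-LS) problem and its weighted version [7] can be solved globally, as a generalized trust region subproblem (GTRS) [2] or as an eigenvalue problem [8]. Zeng, Mu, Chen, Shi and Wu [1], whose work is our starting point, observed that no available method guarantees the LS minimum. They constructed two-step estimators that match the LS estimator as $m\to\infty$ under a nondegenerate limiting deployment. Recent accounts [8], [9] still treat the LS problem itself as difficult. The NP-hardness result of [11] concerns networks with many unknown positions.

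The closest algorithmic results come from other fields. Vigneron [12] approximates optima of sums of algebraic functions in fixed dimension in time polynomial in $m/\varepsilon$. Har-Peled [13] fits circles in time linear in $m$ plus a polynomial in $\log m$ and $1/\varepsilon$. These bounds are exponential in the number of correct digits. Ghosh, Goldberg and Hollender [14] obtain a polynomial dependence on $\log(1/\varepsilon)$ for electrostatic equilibria, by Taylor approximation on a product grid. A product grid that resolves $m$ sensors can have $m^n$ cells. Our Theorem 1 combines their idea with the hierarchical expansions of the fast multipole method [15].

### C. Contributions and Organization

Our contributions are as follows.

(i) In fixed dimension, every instance of the LS problem is solved globally in nearly linear time (Theorem 1). The same holds with weights or an unknown clock offset (Corollary 1). Under Gaussian noise this yields the digits of the LS estimate at any sample size and noise level (Theorem 2).

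(ii) If the ranges dominate the noise, then in fixed dimension logarithmically many GTRS solutions and passes over the data suffice with any prescribed probability. The bound involves no condition number (Theorem 3).

(iii) In arbitrary dimension the problem is strongly NP-hard (Theorem 4), but it can be approximated within any fixed factor $1+\varepsilon$ in polynomial time (Theorem 5).

Section II states the problem. Sections III, IV and V establish (i), (ii) and (iii), and Section VI concludes. The longer proofs are in the appendices.

**Notations:** $[x]_j$ is the $j$-th entry of $x$, and $\|\cdot\|$ is the Euclidean norm. For $H\succ0$, $\|v\|_H^2=v^\top Hv$. The constants $C,C_1$ and those implied by $O(\cdot)$ are absolute unless stated otherwise.

## II. The Range-Based Localization Problem

### A. Measurement Model and LS Problem

An object at $x^o\in\mathbb R^n$ is observed by sensors $a_1,\ldots,a_m\in\mathbb R^n$, which need not be distinct. With $f_i(x)=\|a_i-x\|$, the measurements are
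$$d_i=f_i(x^o)+r_i. \tag{1}$$
Write $f(x),d,r$ for the corresponding vectors in $\mathbb R^m$. The problem is
$$(\textbf{LS}):\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad \Phi(x):=\|f(x)-d\|^2. \tag{2}$$
Denote its value by $\Phi^*$ and a minimizer by $\hat x^{\rm LS}$. Every minimizer satisfies
$$\|\hat x^{\rm LS}\|\le \max_i\|a_i\|+\max_i|d_i|, \tag{3}$$
because outside this ball all residuals are positive and increase in the radial direction.

The following assumptions are used only for Theorems 2 and 3. The other theorems allow arbitrary data, including negative $d_i$.

**Assumption 1.** $r\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma>0$.

**Assumption 2.** No hyperplane contains all the sensors.

### B. Squared Ranges

As in [1], [2], let $A$ have rows $[-2a_i^\top\ \ 1]$, and put
$$y(x)=\begin{bmatrix}x\\ \|x\|^2\end{bmatrix},\qquad s_i(y)=[Ay]_i+\|a_i\|^2 .$$
Then $s_i$ is affine and $s_i(y(x))=f_i(x)^2$. The points $y(x)$ form the paraboloid $\mathcal P=\{y:q(y)=0\}$, where
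$$q(y)=y^\top Dy-[y]_{n+1},\qquad D={\rm diag}(I_n,0).$$
Assumption 2 says that $A$ has full column rank. Minimizing a strictly convex quadratic over $\mathcal P$ is a GTRS [18], for which [1, Algorithm 1] is a complete solver.

### C. Problems of Interest

*We ask whether (2) can be solved globally at a cost comparable to that of its surrogates, and how the answer depends on the dimension.*

Call an instance *$L$-bit* if all $d_i$ and all entries of the $a_i$ are integers of absolute value at most $2^L$. Fixed-point data take this form after scaling. For a requested accuracy $2^{-k}$ with $k\ge1$, put
$$B=L+k+\lceil\log_2(2mn)\rceil .$$

## III. Global Localization in Fixed Dimension

### A. Global Minimization for Arbitrary Data

The only nonpolynomial part of
$$\Phi(x)=\sum_i\big(f_i(x)^2+d_i^2\big)-2\sum_i d_if_i(x)$$
is a weighted sum of distances. Such a sum is close to a piecewise polynomial with few pieces.

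**Lemma 1.** Let $N\ge\max\{2,\log_2(2mn)\}$ be an integer and $Q_0=[-2^N,2^N]^n$. Let $a_i\in Q_0\cap\mathbb Z^n$, and let $w_i$ be integers with $|w_i|\le2^N$. In $m(nN)^{O(n)}$ bit operations one can compute a subdivision of $Q_0$ into at most $m(nN)^{O(n)}$ dyadic cubes $Q$, independent of the $w_i$, and polynomials $p_Q$ such that
$$\Big|\sum_iw_if_i(x)-p_Q(x)\Big|\le2^{-N}\qquad(x\in Q).$$
Each $p_Q$ has degree $O(N)$ and dyadic coefficients of $(nN)^{O(1)}$ bits.

Minimizing the pieces separately gives the first main result.

**Theorem 1 (Global solution).** For every $L$-bit instance, a deterministic algorithm returns a rational $x$ with
$$\Phi(x)\le\Phi^*+2^{-k}$$
in $m\,(nB)^{O(n)}$ bit operations. For fixed $n$, this is $m\,(L+k+\log m)^{O(1)}$.

**Corollary 1.** The same accuracy and running time are attainable for:

(a) the minimum of $\sum_iw_i(f_i(x)-d_i)^2$, with positive integers $w_i\le2^L$;

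(b) the infimum of $\sum_i(f_i(x)+\beta-d_i)^2$ over $(x,\beta)\in\mathbb R^{n+1}$.

Part (b) is ML localization from pseudoranges, or equivalently from the differences of arrival times with i.i.d. Gaussian errors. Lemma 1, Theorem 1 and Corollary 1 are proved in Appendix A.

### B. From the Objective Value to the Position

A nearly optimal point can be far from the minimizer, for example when two mirror images almost tie. The next lemma shows that noise makes this unlikely. It quantifies the fact that almost every point has a unique nearest point in a closed set [17].

**Lemma 2.** Let $S\subset\mathbb R^m$ be closed with $0\in S$, and let $\pi(u)$ be the lexicographically first nearest point of $S$ to $u$. For $0<\gamma<1$, let $\mathcal G$ be the set of $v$ for which some $p\in S$ satisfies
$$\|s-v\|^2-\|p-v\|^2\ge\gamma\|s-p\|^2\qquad\text{for all }s\in S.$$
If $r\sim\mathcal N(0,\sigma^2I_m)$ and $r'=r/(1-\gamma)$, then
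$$P(r\in\mathcal G)\ge\mathbb E\exp\big(-\gamma\langle r',\pi(r')\rangle/\sigma^2\big). \tag{4}$$
In particular, $P(r\in\mathcal G)\ge1-8\gamma m$ if $\gamma\le1/2$.

*Proof.* The set $\mathcal G$ is closed and $\pi$ is Borel. Put $T(u)=(1-\gamma)u+\gamma\pi(u)$ and $p=\pi(u)$. The expression $\|s-v\|^2-\|p-v\|^2$ is affine in $v$. It is nonnegative at $v=u$ and equals $\|s-p\|^2$ at $v=p$. Hence $T(u)\in\mathcal G$.

Adding the nearest-point inequalities at $u$ and $u'$ gives $\langle\pi(u)-\pi(u'),u-u'\rangle\ge0$. Thus $\|T(u)-T(u')\|\ge(1-\gamma)\|u-u'\|$, and ${\rm vol}(T^{-1}U)\le(1-\gamma)^{-m}{\rm vol}(U)$ for every Borel set $U$. If $\varphi$ is the density of $r$, it follows that
$$P(r\in\mathcal G)\ge(1-\gamma)^m\int\varphi(T(u))\,du .$$
Since $0\in S$, we have $\|p\|^2\le2\langle u,p\rangle$, and so
$$\|T(u)\|^2\le(1-\gamma)^2\|u\|^2+2\gamma\langle u,p\rangle .$$
This proves (4), because $(1-\gamma)^m\varphi((1-\gamma)u)$ is the density of $r'$. The last claim follows from $\langle u,p\rangle\le2\|u\|^2$ and $e^{-t}\ge1-t$. ∎

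We apply the lemma to $S=f(\mathbb R^n)-f(x^o)$, which is closed because $f$ is continuous and proper. The event $r\in\mathcal G$ then reads
$$\Phi(x)-\Phi^*\ge\gamma\,\|f(x)-f(\hat x^{\rm LS})\|^2\qquad\text{for all }x\in\mathbb R^n. \tag{5}$$

**Theorem 2 (Realization of the LS estimator).** Let Assumptions 1 and 2 hold. Suppose the $a_i$ have integer entries of absolute value at most $2^L$, and $\|x^o\|,\sigma\le2^L$. For $0<\delta<1$, put $B'=B+\lceil\log_2(1/\delta)\rceil$. There is a deterministic algorithm, reading $O(nB')$ binary digits of each $d_i$, with the following property. With probability at least $1-\delta$, the LS estimate is unique, and the algorithm returns $x$ with
$$\|x-\hat x^{\rm LS}\|\le2^{-k}$$
in $m\,(nB')^{O(n)}$ bit operations.

See Appendix B for the proof.

## IV. A Two-Step Method That Reaches the Global Minimum

Theorem 1 uses a decision procedure for polynomial inequalities, so its polylogarithmic factor is large. We now give an elementary algorithm for the case in which the ranges dominate the noise. In this section we count arithmetic operations, square roots and GTRS solutions.

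Suppose all $d_i>0$. Let $\phi_i\in C^2(\mathbb R)$ equal $(\sqrt s-d_i)^2$ on $[d_i^2/4,\,4d_i^2]$ and be quadratic on each remaining half-line. Then $1/(16d_i^2)\le\phi_i''\le4/d_i^2$. Define
$$F(y)=\sum_i\phi_i(s_i(y)),\qquad E(y)=\sum_i\frac{(s_i(y)-d_i^2)^2}{d_i^2},\qquad H=A^\top{\rm diag}(d_i^{-2})A .$$
Here $E$ is the weighted S-LS objective of [7], [8]. The bounds on $\phi_i''$ give $E/32\le F\le2E$ and
$$\tfrac1{32}\|v\|_H^2\le F(y+v)-F(y)-\nabla F(y)^\top v\le2\|v\|_H^2. \tag{6}$$
For $c\in\mathbb R^{n+1}$, define
$$M(c)=\min_{y\in\mathcal P}\ \big\{F(c)+\nabla F(c)^\top(y-c)+3\|y-c\|_H^2\big\}, \tag{7}$$
and let $y_c$ be a minimizer. Once $H$ is formed, evaluating $M(c)$ takes one pass over the data and one GTRS in $n+1$ variables. In the algorithm, cubes are taken in coordinates that are orthonormal for $\|\cdot\|_H$.

> **Algorithm 1** (tolerance $\varepsilon$)
>
> **Step 1.** Find a minimizer $y_0$ of $E$ over $\mathcal P$. Start with one cube, with center $y_0$ and circumradius $h=9\sqrt{(n+1)E(y_0)}$.
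>
> **Step 2.** Repeat:
> 1. Evaluate $M$ at the centers of the current cubes. Let $\bar c$ give the smallest value.
> 2. If $3h^2\le\varepsilon$, output the first $n$ entries of $y_{\bar c}$ and stop.
> 3. Discard each cube whose center has $M(c)>M(\bar c)+3h^2$.
> 4. Split each remaining cube into $2^{n+1}$ equal cubes, and halve $h$.

**Theorem 3 (Geometry-independent cost).** There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $0<\delta<1$ and $0<\varepsilon\le\sigma^2$, and suppose
$$\min_if_i(x^o)\ge C\sigma\sqrt{n+\log(m/\delta)}. \tag{8}$$
Then, with probability at least $1-\delta$, all $d_i$ are positive and Algorithm 1 outputs $x$ with $\Phi(x)\le\Phi^*+\varepsilon$. It uses $O\big(\log\frac{m\sigma^2}{\delta\varepsilon}\big)$ rounds, each with at most
$$\left(\frac{C\,(n+\log(1/\delta))}{\delta}\right)^{(n+1)/2}$$
evaluations of $M$.

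See Appendix C for the proof.

**Remark 1.** For fixed $n$ and $\delta$, the total work is that of $O(\log(m\sigma^2/\varepsilon))$ Gauss–Newton steps and GTRS solutions. The bound is the same for well-spread sensors, for sensors arbitrarily close to a plane, and for a small array observing a distant object. We have not optimized $C$, and we report no numerical experiments.

## V. Localization in Arbitrary Dimension

### A. Hardness

The preceding bounds are exponential in $n$. In the worst case, a superpolynomial dependence is unavoidable unless P = NP.

**Theorem 4 (Strong NP-hardness).** Let $\varepsilon=10^{-5}n^{-2}$. It is NP-hard to find $x$ with $\Phi(x)\le(1+\varepsilon)\Phi^*+\varepsilon$. This holds even if all sensors are integer points of norm $2$ and all measurements equal $4$.

See Appendix D for the proof.

### B. An Approximation Scheme

**Theorem 5 (Approximation in every dimension).** For every $L$-bit instance and $0<\varepsilon\le1$, a deterministic algorithm returns a rational $x$ with
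$$\Phi(x)\le(1+\varepsilon)\Phi^*+2^{-k}$$
in $(2m)^{O(\varepsilon^{-3})}(nB)^{O(1)}$ bit operations.

By Theorem 4, the dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP.

The algorithm starts from the identity $f_i-d_i=(f_i^2-d_i^2)/(f_i+d_i)$. If the optimal ranges were known to small relative error, then (2) would resemble a weighted S-LS problem. We show that all $m$ ranges can be guessed at once, from a list whose size has no exponential dependence on $n$. Solving the resulting GTRS is not enough, since its solution may lie where the guessed weights are wrong. We therefore impose the guessed ranges in mean square in a semidefinite program, and round its solution onto $\mathcal P$ without increasing any second moment of an affine function. The details are in Appendix E.

## VI. Conclusions

The LS estimator for range measurements is realizable. In two and three dimensions, the global minimum can be computed to high precision in nearly linear time for all data. When the ranges dominate the noise, GTRS solutions alone suffice. The problem is NP-hard when the dimension grows, and even then it has an approximation scheme. We leave open whether an elementary algorithm can dispense with (8), and whether the exponent of $m$ in Theorem 5 can be made independent of $\varepsilon$.

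## Appendix A: Proofs of Lemma 1, Theorem 1 and Corollary 1

*Proof of Lemma 1.* Call sensor $i$ *near* a cube with center $c$ and half-side $h$ if $\|a_i-c\|\le5\sqrt n\,h$. Put $\eta=2^{-3N}$.

Suppose sensor $i$ is not near a cube $Q\subset Q_0$, and let $\rho=\|a_i-c\|\le2^{2N}$. The quadratic $u(x)=f_i(x)^2/\rho^2-1$ satisfies $|u|\le11/25<1/2$ on $Q$. Therefore
$$\Big|f_i-\rho\sum_{j=0}^{5N+1}\binom{1/2}{j}u^j\Big|\le\rho\,2^{-5N-1}\le\eta/2\qquad\text{on }Q.$$
Round the coefficients of this polynomial in $x$ to $O(N^2+n\log N)$ binary places, so that its values on $Q_0$ change by at most $\eta/2$. This gives an $\eta$-approximation $p_{i,Q}$ of $f_i$ on $Q$. It has degree $O(N)$ and is computed in $(nN)^{O(n)}$ bit operations when the entries of $c$ have $O(N)$ bits.

We build a tree of cubes, each carrying a list of sensors and a polynomial. The root $Q_0$ carries all sensors and the zero polynomial. A cube is split into $2^n$ children if its list is nonempty and its half-side exceeds $h_0=2^{-4N-3}$. A child $Q$ inherits the polynomial of its parent and those listed sensors that are near $Q$. For every other listed sensor $i$, it adds $w_ip_{i,Q}$ to its polynomial.

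Consider a leaf. Each sensor was either approximated exactly once, on a cube containing the leaf, or is still listed. In the second case $f_i\le6\sqrt n\,h_0\le\eta$ on the leaf. The total error is thus at most $m2^N\eta\le2^{-N}$.

There are at most $5N+4$ levels, and a sensor is near at most $(5\sqrt n+1)^n$ cubes of each level. Hence at most $m(5N+4)(10\sqrt n+2)^n$ sensor–child pairs are processed. This also bounds the number of cubes other than the root. Each pair and each cube costs $(nN)^{O(n)}$ bit operations. ∎

*Proof of Theorem 1.* We use Renegar's theorem [16]: the solvability in $\mathbb R^n$ of $s$ polynomial inequalities of degree at most $\Delta\ge2$, with $\tau$-bit integer coefficients, can be decided in $\tau^{O(1)}(s\Delta)^{O(n)}$ bit operations.

Apply Lemma 1 with $w_i=d_i$ and $N=B+3$. By (3), $Q_0$ contains all minimizers. The polynomial
$$P_Q=\sum_i(f_i^2+d_i^2)-2p_Q$$
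is within $2^{1-N}$ of $\Phi$ on $Q$. Its first term is a single quadratic, which is computed once.

For each $Q$, bisection with $O(N)$ decisions finds $v_Q$ with $0\le v_Q-\min_QP_Q\le2^{-N}$. Take the cube with the least $v_Q$. Every point of the nonempty set $\{x\in Q:P_Q(x)\le v_Q\}$ has $\Phi(x)\le\Phi^*+5\cdot2^{-N}$.

Now halve $Q$ along each coordinate $O(N)$ times, always keeping a half that meets this set. Output the center of the final box. Since $\Phi$ is $2^{O(N)}$-Lipschitz on $Q_0$, the output has the required accuracy. Each decision involves $2n+1$ inequalities of degree $O(N)$ and costs $(nN)^{O(n)}$ bit operations. ∎

*Proof of Corollary 1.* For (a), the bound (3) still holds, and we use the weights $w_id_i$ in Lemma 1.

For (b), eliminating $\beta$ leaves
$$\Psi(x)=\Phi(x)-\frac1m\Big(\sum_if_i(x)-\sum_id_i\Big)^2 .$$
This is the squared norm of the component of $f(x)-d$ orthogonal to the all-ones vector. If $\|v\|=1$ and $t>2\max_i\|a_i\|$, then
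$$0\le f_i(tv)-(t-v^\top a_i)\le\|a_i\|^2/t .$$
So $\Psi(tv)$ is within $2^{O(B)}/t$ of a limit depending only on $v$. Restricting $x$ to a box of side $2^{O(B)}$ therefore raises the infimum by at most $2^{-k-1}$.

Apply Lemma 1 with $w_i=d_i$ and with $w_i=1$, taking $N$ to be a sufficiently large multiple of $B$. The two subdivisions coincide. On the intersection of each cube with the box, we obtain a polynomial of degree $O(N)$ within $2^{-k-4}$ of $\Psi$. We then minimize as before. ∎

## Appendix B: Proof of Theorem 2

By Lemma 2 and Markov's inequality, with probability at least $1-\delta$ both (5) with $\gamma=\delta/(16m)$ and $\|r\|^2\le2m\sigma^2/\delta$ hold. Then $\|d\|\le2^{O(B')}$. Every point whose objective value is within $1$ of the minimum has norm $2^{O(B')}$, and this remains true after $d$ is rounded.

The integer matrix $A^\top A$ has determinant at least $1$ and eigenvalues at most $2^{O(B)}$. Its least eigenvalue is therefore at least $2^{-O(nB)}$. Moreover,
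$$[A(y(x)-y(x'))]_i=(f_i(x)-f_i(x'))(f_i(x)+f_i(x')).$$
Together with (5), this gives uniqueness and
$$\|x-\hat x^{\rm LS}\|^2\le2^{O(nB')}\big(\Phi(x)-\Phi^*\big)\qquad\text{whenever }\Phi(x)\le\Phi^*+1 .$$

Round $d$ to $J$ binary places, scale all data by $2^J$, and apply Theorem 1 with accuracy $1/2$. After scaling back, $\Phi(x)-\Phi^*\le2^{O(B')-J}$. A suitable $J=O(nB')$ gives the claimed precision and running time. ∎

## Appendix C: Proof of Theorem 3

Write $\rho_i=f_i(x^o)$, $y^o=y(x^o)$ and $\omega=\sqrt{n+1}+\sqrt{2\log(8/\delta)}$. Let $\Pi$ be the orthogonal projection onto the range of ${\rm diag}(\rho_i^{-1})A$. It is deterministic and has rank $n+1$.

Call a noise vector $r$ *regular* if $\|\Pi r\|\le2\sigma\omega$ and $|r_i|\le\rho_i/4$ for all $i$. By Gaussian concentration, a union bound and (8), an $\mathcal N(0,\sigma'^2I_m)$ vector with $\sigma'\le2\sigma$ is regular with probability at least $1-\delta/4$.

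*1) For regular noise, minimizing $F$ over $\mathcal P$ solves (2).* We have $3/4\le d_i/\rho_i\le5/4$. With $G=3\sigma\omega$,
$$|\nabla F(y^o)^\top v|=\Big|\sum_i\frac{r_i[Av]_i}{\rho_i}\Big|\le\tfrac54\|\Pi r\|\,\|v\|_H\le G\|v\|_H .$$
So (6) gives
$$F(y)-F(y^o)\ge t^2/32-Gt,\qquad t=\|y-y^o\|_H. \tag{9}$$
Let $\mathcal B=\{y:\|y-y^o\|_H\le64G\}$. If $C$ is large enough, then $|s_i(y)-\rho_i^2|\le64Gd_i\le d_i^2/4$ on $\mathcal B$. Hence $s_i(y)\in[d_i^2/4,4d_i^2]$ there, and $F$ agrees on $\mathcal B$ with
$$F_0(y)=\sum_i\big(\sqrt{s_i(y)}-d_i\big)^2 .$$
The function $F_0$ is convex on the convex set $\{y:s_i(y)\ge0\text{ for all }i\}\supset\mathcal P$, and $F_0(y(x))=\Phi(x)$.

By (9), $F$ and $F_0$ exceed $F(y^o)$ on the boundary of $\mathcal B$. By convexity they also do so outside $\mathcal B$. Thus they have the same minimizers $y^*=y(\hat x^{\rm LS})\in\mathcal B$ on $\mathcal P$, with value $\Phi^*$.

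Put $\Delta=f(\hat x^{\rm LS})-f(x^o)$. Since $f_i(\hat x^{\rm LS})+\rho_i\ge d_i$, we have $\|\Delta\|\le\|y^*-y^o\|_H\le64G$. Also $\Phi(x^o)-\Phi^*\le8G^2$ by (9). Therefore
$$\langle r,\Delta\rangle=\tfrac12\big(\|\Delta\|^2+\Phi(x^o)-\Phi^*\big)\le C_1\sigma^2\omega^2 \tag{10}$$
for an absolute constant $C_1\ge1$.

*2) Quadratic growth.* Set $\gamma=\delta/(4C_1\omega^2)$. The bound (10) holds for every regular noise vector, so it applies to $r'=r/(1-\gamma)$ whenever $r'$ is regular. By (4), the event (5) has probability at least $(1-\delta/4)e^{-\delta/4}\ge1-\delta/2$.

With probability at least $1-\delta$, then, (5) holds, $r$ is regular, and $\|r\|^2\le4m\sigma^2/\delta$. We work on this event and claim that
$$F(y)-\Phi^*\ge\frac{\gamma}{256}\|y-y^*\|_H^2\qquad(y\in\mathcal P). \tag{11}$$
For $y=y(x)\in\mathcal B$, this follows from (5) and $\|y-y^*\|_H\le4\|f(x)-f(\hat x^{\rm LS})\|$. For $y\notin\mathcal B$, (9) gives $F(y)-\Phi^*\ge t^2/64$, while $\|y-y^*\|_H\le2t$.

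*3) Correctness and number of rounds.* Since $E(y^*)\le32F(y^*)\le32F(y_0)\le64E(y_0)$,
$$\|y^*-y_0\|_H\le\sqrt{E(y^*)}+\sqrt{E(y_0)}\le9\sqrt{E(y_0)} .$$
So the initial cube contains $y^*$. By (6) and (7), every $c$ satisfies
$$\Phi^*\le F(y_c)+\|y_c-c\|_H^2\le M(c)\le\Phi^*+3\|y^*-c\|_H^2. \tag{12}$$
Hence a cube containing $y^*$ is never discarded, and $M(\bar c)\le\Phi^*+3h^2$ in every round.

At termination, $F(y_{\bar c})\le\Phi^*+\varepsilon$. Outside $\mathcal B$ we have $F-\Phi^*\ge64G^2>\varepsilon$. Thus $y_{\bar c}\in\mathcal B$, and the output satisfies $\Phi(x)=F(y_{\bar c})$. The number of rounds follows from $E(y_0)\le32\Phi^*\le32\|r\|^2$ and $n<m$.

*4) Number of cubes.* A retained cube has $M(c)\le\Phi^*+6h^2$. By (11) and (12),
$$\|y_c-c\|_H\le\sqrt6\,h,\qquad\|y_c-y^*\|_H\le16\sqrt{6/\gamma}\,h .$$
So the cube lies within distance $43h/\sqrt\gamma$ of $y^*$. In dimension $\nu=n+1$, each cube has volume $(4h^2/\nu)^{\nu/2}$, and a ball of radius $t$ has volume at most $(2\pi et^2/\nu)^{\nu/2}$. Thus at most $(O(1)/\gamma)^{\nu/2}$ cubes are retained. Splitting multiplies this number by $2^\nu$, which gives the stated bound. ∎

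## Appendix D: Proof of Theorem 4

Given a family of three-element sets, it is NP-complete to decide whether some set meets each of them in exactly one element [19, LO4]. Add one common new element to every triple. This gives a family $\mathcal C$ of four-element subsets of $\{1,\ldots,n\}$. The instance is solvable exactly when some $\xi\in\{\pm1\}^n$ satisfies $\mathbf 1_T^\top\xi=0$ for all $T\in\mathcal C$, since the new element may be given the sign $+1$. By adding unused elements, assume $n\ge13$.

Place sensors at $\pm2e_j$ for the coordinate vectors $e_j$, and at $\pm\mathbf 1_T$ for $T\in\mathcal C$. Set all $d_i=4$. Note that $m\ge26$.

For $x\in\mathbb R^n$, put $R=\|x\|$, $\rho=\sqrt{R^2+4}$ and $\alpha=R/\sqrt n$. A pair of sensors $\pm a$ contributes $2(\rho-4)^2+8g_\rho((a^\top x)^2)$ to $\Phi(x)$, where
$$g_\rho(v)=2\rho-\sqrt{\rho^2-2\sqrt v}-\sqrt{\rho^2+2\sqrt v}=\frac v{\rho^3}+\frac{5v^2}{4\rho^7}+\cdots .$$
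The series has positive coefficients and converges on $0\le v\le\rho^4/4$. Hence $v/\rho^3\le g_\rho(v)\le4v/\rho^3$, and $g_\rho(v)-5v^2/(4\rho^7)$ is convex. Define
$$\psi(R)=m(\rho-4)^2+8n\,g_\rho(4\alpha^2),\qquad\psi^*=\min_{R\ge0}\psi(R).$$
Then $\psi^*\le\psi(\sqrt{12})\le24$. Jensen's inequality gives
$$\Phi(x)\ge\psi(R)+\frac{160}{\rho^7}\sum_j\big([x]_j^2-\alpha^2\big)^2+\frac8{\rho^3}\sum_{T\in\mathcal C}(\mathbf 1_T^\top x)^2. \tag{13}$$

If $\xi$ solves the instance, then $\Phi(\alpha\xi)=\psi(R)$ for every $R$. So $\Phi^*=\psi^*$.

Suppose there is no solution, and let $\Phi(x)\le25$. Then $3\le\rho\le5$ and $\alpha^2\ge5/n$. Let $\xi$ be a sign vector of $x$, and choose $T\in\mathcal C$ with $|\mathbf 1_T^\top\xi|\ge2$. If $\big||[x]_j|-\alpha\big|\le\alpha/4$ for all $j\in T$, then $|\mathbf 1_T^\top x|\ge\alpha$. Otherwise $([x]_j^2-\alpha^2)^2\ge\alpha^4/16$ for some $j$. In both cases (13) yields
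$$\Phi(x)\ge\psi^*+3\cdot10^{-3}n^{-2}.$$
This inequality also holds when $\Phi(x)>25$.

On a solvable instance, a point as in the theorem has $\Phi(x)\le\psi^*+2.5\cdot10^{-4}n^{-2}$. Finally, $\psi$ attains its minimum in $[\sqrt5,\sqrt{21}]$, where it is $O(m)$-Lipschitz. A grid search therefore computes $\psi^*$ to within $10^{-4}n^{-2}$ in polynomial time. Comparing it with $\Phi(x)$ decides the instance. ∎

## Appendix E: Proof of Theorem 5

We need two lemmas. The first uses the perceptron argument [20].

**Lemma 3.** Let $1/\theta\ge44$ and $J\ge1$ be integers. In time $(2m)^{O(\theta^{-2})}(n+L+J)^{O(1)}$ one can list positive rational vectors $z\in\mathbb R^m$ with the following property. For every $x$ with $2^{-J}\le\min_if_i(x)\le2^J$, some listed $z$ satisfies
$$|f_i(x)^2/z_i^2-1|\le44\theta\qquad\text{for all }i.$$

*Proof.* Let $a_l$ be a sensor nearest to $x$. Put $x'=x-a_l$, $\rho=\|x'\|$ and $b_i=a_i-a_l$. Then $\rho\le f_i(x)$ and $\|b_i\|\le2f_i(x)$. Let $R$ be the power of two in $[\rho,2\rho)$. For $b_i\ne0$, let $v_i$ be $b_i$ divided by the power of two in $[\|b_i\|,2\|b_i\|)$.

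Start from $p=0$. While $|v_i^\top(x'-p)|>\theta R$ for some $i$, add $\pm\theta Rv_i$ to $p$, with the sign of that inner product. Each step lowers $\|x'-p\|^2$ by more than $\theta^2R^2$, so there are at most $\theta^{-2}$ steps.

Choose a multiple $c\in[0,R^2]$ of $\theta R^2$ with $|c-\rho^2|\le\theta R^2$. Set $\zeta_i=\|b_i\|^2-2b_i^\top p+c$. Then
$$|\zeta_i-f_i(x)^2|\le4\theta R\|b_i\|+\theta R^2\le20\theta f_i(x)^2 .$$
Take a rational $z_i>0$ with $|z_i^2/\zeta_i-1|\le\theta$. Then $|z_i^2/f_i(x)^2-1|\le22\theta$, which implies the claim.

The vector $\zeta$ is determined by $l$, $R$, $c$ and at most $\theta^{-2}$ signed indices. Enumerate all these choices, omitting those with some $\zeta_i\le0$. ∎

Call a matrix
$$Z=\begin{bmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{bmatrix},\qquad\mu\in\mathbb R^{n+1},$$
*admissible* if $Z\succeq0$ and $q(\mu)+{\rm tr}(D\Sigma)=0$. For an affine function $\ell$ with gradient $\nabla\ell$, put
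$$Z[\ell]=\ell(\mu)^2+\nabla\ell^\top\Sigma\,\nabla\ell .$$
Both $Z[\ell]$ and the equality constraint are linear in $Z$. The next lemma combines the random signs of Nemirovski, Roos and Terlaky [21] with a two-root construction related to that of Sturm and Zhang [22].

**Lemma 4.** Let $Z$ be admissible and $K\ge1$. There are a random point $Y\in\mathcal P$, taking polynomially many values in $n$, and an event $\mathcal E$ with $P(\mathcal E)\ge1-K^{-2}$, such that every affine $\ell$ satisfies
$$\mathbb E\,\ell(Y)^2\le Z[\ell],\qquad\mathbb E\big[\ell(Y)^4\mathbf 1_{\mathcal E}\big]\le9K^2Z[\ell]^2 .$$
If $Z$ is rational, the values of $Y$ can be computed in time polynomial in the size of $Z$ and the number of digits required.

*Proof.* Let $\kappa={\rm tr}(D\Sigma)\ge0$. If $\kappa=0$, take $Y=\mu$. Otherwise write
$$\Sigma=\begin{bmatrix}\Sigma_1&b\\ b^\top&c\end{bmatrix},\qquad\Sigma_1=\sum_{j\ge1}\lambda_jo_jo_j^\top,$$
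with $\lambda_j>0$ and orthonormal $o_j$. Define
$$v_j=\begin{bmatrix}\sqrt{\lambda_j}\,o_j\\ o_j^\top b/\sqrt{\lambda_j}\end{bmatrix},\qquad v_0=\begin{bmatrix}0\\ \sqrt{c-b^\top\Sigma_1^+b}\end{bmatrix}.$$
Since $\Sigma\succeq0$, these vectors are real and $\sum_{j\ge0}v_jv_j^\top=\Sigma$.

Let $\xi_j$ be four-wise independent uniform signs, on an explicit sample space of polynomial size [23]. Put $v=\sum_{j\ge0}\xi_jv_j$. Then $v^\top Dv=\kappa$ for every outcome. Thus $t\mapsto q(\mu+tv)$ has leading coefficient $\kappa$ and constant term $-\kappa$. Its roots satisfy $t_-<0<t_+$ and $t_-t_+=-1$.

Given $\xi$, choose $t\in\{t_-,t_+\}$ with the probabilities that make its mean zero. Then $\mathbb E[t^2\mid\xi]=-t_-t_+=1$. Set $Y=\mu+tv\in\mathcal P$ and $\mathcal E=\{|t|\le K\}$. The point $Y$ has mean $\mu$ and covariance $\Sigma$, which gives the first inequality. Chebyshev's inequality gives the bound on $P(\mathcal E)$.

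Put $\tau^2=\nabla\ell^\top\Sigma\nabla\ell$. We have $\mathbb E[t^4\mathbf 1_{\mathcal E}\mid\xi]\le K^2$ and $\mathbb E(\nabla\ell^\top v)^4\le3\tau^4$. The inequalities of Minkowski and Cauchy–Schwarz give
$$\big(\mathbb E[\ell(Y)^4\mathbf 1_{\mathcal E}]\big)^{1/4}\le|\ell(\mu)|+(3K^2)^{1/4}\tau\le\big((1+\sqrt3K)\,Z[\ell]\big)^{1/2}.$$
This proves the second inequality.

The eigenvalues and an orthonormal eigenbasis of the rational symmetric matrix $\Sigma_1$ can be computed to any number of digits in polynomial time [24]. The remaining operations are arithmetic and square roots. The divisors $\sqrt{\lambda_j}$ and $\kappa$ are at least $2^{-\rm poly}$, so polynomial precision suffices. ∎

*Proof of Theorem 5.* Set $K=\lceil6/\sqrt\varepsilon\rceil$, $\eta=K^{-3}$ and $\theta=\eta/88$.

*1) Affine residuals.* For a positive vector $z$, define the affine functions
$$u_i(y)=\frac{s_i(y)}{z_i^2}-1,\qquad\ell_i(y)=\begin{cases}z_i-d_i,&d_i\le z_i/2,\\[1mm]\dfrac{s_i(y)-d_i^2}{z_i+d_i},&d_i>z_i/2.\end{cases}$$
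At every point $y=y(x)$ of $\mathcal P$,
$$|f_i(x)-d_i-\ell_i(y)|\le2\,|\ell_i(y)u_i(y)|. \tag{14}$$
To see this, note that $|f_i-z_i|\le z_i|u_i|$. In the first case the left side equals $|f_i-z_i|$, and $z_i\le2\ell_i$. In the second it equals $|\ell_i|\,|f_i-z_i|/(f_i+d_i)$, and $f_i+d_i>z_i/2$.

*2) Relaxation and rounding.* Consider the semidefinite program
$$\underset{Z\text{ admissible}}{\text{minimize}}\ \ V(Z):=\sum_iZ[\ell_i]\qquad\text{subject to }Z[u_i]\le\eta^2\text{ for all }i. \tag{15}$$
Let $Z$ be feasible, and let $Y=y(X)$ be given by Lemma 4. By Cauchy–Schwarz,
$$\mathbb E\big[\ell_i(Y)^2u_i(Y)^2\mathbf 1_{\mathcal E}\big]\le9K^2\eta^2Z[\ell_i].$$
Then (14) and Minkowski's inequality give $\mathbb E[\Phi(X)\mathbf 1_{\mathcal E}]\le(1+6K\eta)^2V(Z)$. Hence one of the values $x$ of $X$ satisfies
$$\Phi(x)\le\frac{(1+6K^{-2})^2}{1-K^{-2}}\,V(Z). \tag{16}$$

*3) A good choice of $z$.* For a suitable $J=O(B)$, there is a point $\tilde x$ whose entries are odd multiples of $2^{-J}$ and for which $\Phi(\tilde x)\le\Phi^*+2^{-k}$. The sensors are integer points, so $2^{-J}\le f_i(\tilde x)\le2^J$.

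Lemma 3 lists a vector $z$ with $|u_i(y(\tilde x))|\le\eta/2$ for all $i$. For this $z$, the matrix $\tilde Z$ with $\mu=y(\tilde x)$ and $\Sigma=0$ is feasible in (15). By (14),
$$V(\tilde Z)\le(1-\eta)^{-2}\,\Phi(\tilde x). \tag{17}$$

*4) Finite precision.* Add to (15) a bound ${\rm tr}\,Z\le2^{O(B)}$ that has slack at least $1$ at $\tilde Z$. Let $Z_0$ be the admissible matrix formed from the mean and covariance of $y(W)$, where $W\sim\mathcal N(0,I_n)$. It is block diagonal, with blocks $I_n$ and $\left[\begin{smallmatrix}n^2+2n&n\\ n&1\end{smallmatrix}\right]$, so $Z_0\succeq I/(2n)$.

Mix $\tilde Z$ with $Z_0$, giving $Z_0$ weight $2^{-\rm poly}$, where poly is a polynomial in $m,n,B,K$. Within the affine space defined by the equality constraints, the mixture is the center of a ball of radius $2^{-\rm poly}$. All points of this ball are feasible and have $V\le V(\tilde Z)+2^{-k}$.

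The constraints have exact polynomial-time separation oracles. Given such an oracle for a convex set that lies in a ball of radius $2^{\rm poly}$ and contains one of radius $2^{-\rm poly}$, the ellipsoid method finds a rational point of the set in polynomial time [25, Ch. 3]. Bisection on the objective therefore finds a rational feasible $Z$ with $V(Z)\le V(\tilde Z)+2^{1-k}$.

*5) The algorithm.* Run this procedure, with the same polynomial time limit, for every $z$ listed by Lemma 3. Round each matrix found by Lemma 4, evaluate $\Phi$ at all the resulting points to polynomial precision, and output the best. By (16) and (17),
$$\Phi(x)\le\frac{(1+6K^{-2})^2}{(1-K^{-2})(1-K^{-3})^2}\,\Phi^*+O(2^{-k}).$$
Since $K\ge6$, the factor is at most $1+18K^{-2}\le1+\varepsilon$. Replacing $k$ by $k+O(1)$ gives the stated accuracy. The running time follows from $\theta^{-2}=O(\varepsilon^{-3})$. ∎
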